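\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\sign}{sign}

\title{Mirror-Free Proximal Methods with a Near-Optimal Error Floor}
\author{Claude}
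\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror-free mirror prox (Vyas and Bullins, 2026) solves a monotone variational inequality whose operator $F$ is $L$-smooth relative to another operator $H$. Its guarantee has an error floor of order $\delta_1+L\delta_2$, where $\delta_1$ and $\delta_2$ bound the loop integrals of $LH-F$ and of $H$. Under the same assumptions, we give an anchored method with an $O(1/K)$ rate and a floor of $\min\{\delta_1,\frac52\sqrt{\delta_0\delta_1}\}$, where $\delta_0$ bounds the loop integrals of $F$. The parameter $\delta_2$ drops out, and the floor disappears when either $F$ or $LH-F$ is conservative. In particular, on a compact domain, a convex function that is smooth relative to any continuous monotone operator can be minimized at rate $O(1/K)$. We also prove lower bounds for all randomized algorithms. They show that $\delta_1$ is the exact optimal floor in the original parameters, and that the geometric mean is optimal up to logarithmic factors.
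\end{abstract}

\section{Introduction}

Monotone variational inequalities (VIs) give a common language for convex minimization, equilibrium problems and zero-sum games. Given a closed convex set $\cz\subseteq\R^d$ and a monotone operator $F$, the task is to find a point $x\in\cz$ with a small value of
\begin{equation}\label{eq:gap}
\Gap(x)=\sup_{z\in\cz}\ang{F(z),x-z}.
\end{equation}
Minimization corresponds to $F=\nabla f$, and the min-max problem $\min_x\max_y f(x,y)$ to $F=(\nabla_xf,-\nabla_yf)$.

Mirror descent \citep{NY83} and mirror prox \citep{Nem04} adapt to the geometry of a problem through the gradient of a convex mirror map. Vyas and Bullins \citep{VB26} proposed replacing this gradient by a general operator $H$. Their main theorem \citep[Theorem 3.2]{VB26} assumes that $F$ and $\Delta=LH-F$ are monotone, and that the loop integrals of $\Delta$ and $H$ are bounded by $\delta_1$ and $\delta_2$. After $K$ iterations, and thus $2K$ evaluations of $F$, their mirror-free mirror prox (MFMP) guarantees\footnote{The additive term is printed as $\delta_1/L+3\delta_2$ in the statement of that theorem. We quote the correctly scaled term, which is the one reached at the end of its proof (with the two indices exchanged). The two agree under the normalization $L=1$.}
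\begin{equation}\label{eq:old}
\ang{F(z),z_{\rm out}-z}\le\frac{L\,\omega_H(z,z_1)}{K}+\delta_1+3L\delta_2\qquad\forall z\in\cz,
\end{equation}
where $\omega_H$ is a generalized Bregman divergence. We call the part of such a bound that does not decay with $K$ its \emph{floor}. The floor in \eqref{eq:old} vanishes only if $H$ and $F$ are both gradients, which is the classical setting of convex minimization with a mirror map.

This paper shows how much of the floor can be removed. Let $\delta_0$ bound the loop integrals of $F$. This is not an extra assumption, since $\delta_0=\delta_1+L\delta_2$ is always valid. Our contributions are the following.
\begin{itemize}
\item We introduce \emph{anchored mirror-free descent} (AMFD). With $K$ evaluations of $F$, two settings of its epoch length give, respectively, the bounds
\[
\frac{L\,\omega_H(z,z_1)}{K}+\delta_1
\qquad\text{and}\qquad
\frac{12L\,\omega_H(z,z_1)+6\delta_1}{K}+\frac52\sqrt{\delta_0\delta_1}
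\]
in place of \eqref{eq:old} (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item For convex minimization, AMFD has an $O(1/K)$ last-iterate rate and no floor, however far $H$ is from a gradient (Theorem~\ref{thm:last}).
\item No algorithm has a dimension-free floor below $\min\{\delta_0,\delta_1\}$, even if $\delta_2=0$. Moreover, when $\delta_1$ is at most the bound on $L\omega_H(\cdot,z_1)$, our guarantee is minimax optimal up to a factor $O(\log^{3/2}K)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\end{itemize}

\subsection{Applications}

Our bounds have no floor in two regimes. In the first, $\delta_1=0$: the mirror operator contains the whole non-conservative part of $F$. This covers min-max problems with a known bilinear coupling, such as \citep[Example 5.1]{VB26}; see Example~\ref{eg:bilinear}.

In the second, $\delta_0=0$: the objective is a convex function, and its curvature is controlled by an operator with no potential. To our knowledge, no dimension-free rate tending to zero was known under this hypothesis alone. Example~\ref{eg:tree} gives a class of convex functions, indexed by an integer $n$, on which AMFD has error $O(\log^2n/K)$, whereas the standard relative smoothness bound is at least $n/(8K)$ for every mirror map that serves the class.

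\subsection{Related Work}

Relative smoothness with respect to a mirror map was developed in \citep{BDX11,BBT17,LFN18}, and relative Lipschitzness of operators in \citep{CST21}. The operator versions, the generalized divergence and the loop conditions are due to \citep{VB26}, which is the closest earlier work. Antonakopoulos and Wright \citep{AW26} have since treated related nonsymmetric high-order subproblems by Newton continuation in the Euclidean setting. We know of no previous improvement of \eqref{eq:old}.

With epochs of length one, AMFD iterates a warped resolvent \citep{BC20,Gis21}. If also $\delta_1=0$, it is the Bregman proximal point method \citep{Eck93} for the potential of $\Delta$, and our analysis reduces to the classical one. Longer epochs combine several known devices: anchoring \citep{Hal67}, dual averaging \citep{Nes09}, evaluation at running averages \citep{NS15,Cut19}, and steps over contracted copies of the domain \citep{FW56,DN23}. The new ingredient is Lemma~\ref{lem:key}, which controls this combination through the monotonicity of $\Delta$ alone. The growth of the $\delta_0$ term with the epoch length resembles the accumulation of oracle errors in fast gradient methods \citep{DGN14}.

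Dragomir et al.\ \citep{DTAB22} showed that the order $1/K$ is optimal for Bregman first-order methods in relatively smooth minimization, and Aguirre and Ostrovskii \citep{AO26} ruled out acceleration for the entropy. Part (ii) of Theorem~\ref{thm:lower} is a version of this known phenomenon, included so that all terms are bounded in one model. The lower bounds on the floor are new as far as we know. They use the standard device of a random chain that reveals one link per query \citep{NY83,WS16}.

\section{Preliminaries}\label{sec:prelims}

Throughout, $\cz\subseteq\R^d$ is closed and convex, all operators are continuous maps $\cz\to\R^d$, and $L>0$. An operator $G$ is \emph{monotone} if $\ang{G(y)-G(x),y-x}\ge0$ for all $x,y\in\cz$. The next two definitions are taken from \citep{VB26}.

\begin{definition}[Line integral and generalized Bregman divergence]
For $x,y\in\cz$, let
\[
I_G(x,y)=\int_0^1\ang{G(x+s(y-x)),y-x}ds,\qquad
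\omega_G(y,x)=I_G(x,y)-\ang{G(x),y-x}.
\]
\end{definition}

Note that $I_G(x,y)=-I_G(y,x)$, and that $\omega_{\nabla h}$ is the usual Bregman divergence of $h$.

\begin{definition}[Operator relative smoothness]
$F$ is \emph{$L$-smooth relative to $H$} if $\Delta=LH-F$ is monotone.
\end{definition}

\begin{definition}[Conservative operators]\label{def:cons}
$G$ is \emph{$\delta$-conservative} if
\[
|I_G(x,y)+I_G(y,z)+I_G(z,x)|\le\delta\qquad\forall x,y,z\in\cz.
\]
\end{definition}

In \citep{VB26} this bound is imposed on all closed curves, but only triangles enter the proofs. The version for all curves is much more restrictive, since a curve can wind many times along a given loop. Our upper bounds hold under either version, and our lower bounds refer to Definition~\ref{def:cons}. The $\delta_1$ co-conservativeness of $F$ with respect to $LH$ assumed in \citep{VB26} is the $\delta_1$-conservativeness of $\Delta$.

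\begin{lemma}\label{lem:basic}
Let $G$ be monotone and let $x,y,z\in\cz$. Then
\begin{equation}\label{eq:sandwich}
\ang{G(x),y-x}\le I_G(x,y)\le\ang{G(y),y-x},
\end{equation}
and in particular $\omega_G\ge0$. If $G$ is also $\delta$-conservative, then
\begin{align}
\ang{G(y),y-x}&\ge I_G(z,y)-I_G(z,x)-\delta,\label{eq:increment}\\
\ang{G(y)-G(x),z-y}&\le\omega_G(z,x)-\omega_G(z,y)+\delta.\label{eq:three}
\end{align}
\end{lemma}

Inequality \eqref{eq:three} comes from the three-point property of \citep{VB26}. For monotone $F$, the lemma gives $\omega_\Delta=L\omega_H-\omega_F\le L\omega_H$. It is proved in Appendix~\ref{app:prelims}.

\section{Mirror-Free Algorithms}\label{sec:alg}

For $q\in\R^d$ and a closed convex set $\mathcal C\subseteq\cz$, define
\[
\Prox_H(q,\mathcal C)=\{x\in\mathcal C:\ \ang{LH(x)-q,x-y}\le0\ \ \forall y\in\mathcal C\}.
\]
As in \citep{VB26}, we assume that the proximal steps have solutions. This holds whenever $\cz$ is compact or $H$ is strongly monotone. MFMP takes such steps with $\mathcal C=\cz$. We also take them over scaled and translated copies of $\cz$. These copies equal $\cz$ in the unconstrained case, and they are balls, boxes or simplices when $\cz$ is one.

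The method runs $J$ epochs of $T$ steps each, with coefficients
\[
\lambda_t=\frac{2}{t+1},\qquad
\pi_t=\frac{3\,\big(T+1+t(t+1)\big)}{T(T+1)(T+5)}\qquad(1\le t\le T).
\]
The weights $\pi_t$ sum to one. Within an epoch, the dual iterate is pulled towards an anchor $p$, and the primal iterate is confined to a shrinking copy of $\cz$ around its predecessor.

\begin{algorithm}[ht]
\KwIn{$z_1\in\cz$, operators $F$ and $H$, constant $L$, integers $J,T\ge1$.}
$p\leftarrow LH(z_1)-F(z_1)$\;
\For{$j=1$ \KwTo $J$}{
  $q_1\leftarrow p$,\quad $x_1\in\Prox_H(q_1,\cz)$\;
  \For{$t=2$ \KwTo $T$}{
    $q_t\leftarrow\lambda_tp+(1-\lambda_t)\big(q_{t-1}-F(x_{t-1})\big)$\;
    $x_t\in\Prox_H\big(q_t,\ (1-\lambda_t)x_{t-1}+\lambda_t\cz\big)$\;
  }
  $\bar x_j\leftarrow\sum_{t=1}^T\pi_tx_t$,\quad
  $p\leftarrow\frac1T\sum_{t=1}^T\big(LH(x_t)-F(x_t)\big)$\;
}
\Return{$z_{\rm out}=\frac1J\sum_{j=1}^J\bar x_j$}
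\caption{Anchored Mirror-Free Descent (AMFD)}\label{alg}
\end{algorithm}

The final anchor is never used, so AMFD costs $JT$ evaluations of $F$ and $JT$ proximal steps. For $T=1$ it repeats the first half-step of MFMP.

Within an epoch, put $w_1=x_1$, and for $t\ge2$ define $w_t\in\cz$ by $x_t=(1-\lambda_t)x_{t-1}+\lambda_tw_t$. The analysis rests on the following regret bound for the points $w_t$, in which no loop integral appears.

\begin{lemma}\label{lem:key}
Let $\Delta$ be monotone. In an epoch with anchor $p$, for all $t\le T$ and $z\in\cz$,
\[
\sum_{s=1}^t\frac{s(s+1)}{t(t+1)}\ang{F(x_s),w_s-z}\le\ang{\Delta(x_t)-p,\,z-x_t}.
\]
\end{lemma}

The weights on the left sum to about $t/3$, while bounding the right side by \eqref{eq:three} costs $\delta_1$ only once. Hence $\delta_1$ is divided by the epoch length. The loop integrals of $F$ enter when we pass from $w_s$ back to $x_s$.

\begin{theorem}[Operator relative smoothness guarantees]\label{thm:main}
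Let $F$ be monotone and $L$-smooth relative to $H$. Let $F$ be $\delta_0$-conservative and let $\Delta=LH-F$ be $\delta_1$-conservative. For all $J,T\ge1$ and $z\in\cz$, the output of AMFD satisfies
\[
\ang{F(z),z_{\rm out}-z}\le\frac{6\,\omega_\Delta(z,z_1)}{J(T+5)}+\frac{6\,\delta_1}{T+5}+\frac{(T-1)\,\delta_0}{4}.
\]
For $T=1$ the assumption involving $\delta_0$ is not needed.
\end{theorem}

\begin{corollary}\label{cor:main}
Under these assumptions, fix a budget of $K\ge1$ evaluations of $F$. For all $z\in\cz$:
\begin{enumerate}
\item[(i)] With $T=1$ and $J=K$,
\[
\ang{F(z),z_{\rm out}-z}\le\frac{L\,\omega_H(z,z_1)}{K}+\delta_1.
\]
\item[(ii)] If $\delta_1>0$, then with $T=\min\{K,\lceil5\sqrt{\delta_1/\delta_0}\,\rceil\}$ (read as $T=K$ if $\delta_0=0$) and $J=\lfloor K/T\rfloor$,
\[
\ang{F(z),z_{\rm out}-z}\le\frac{12L\,\omega_H(z,z_1)+6\delta_1}{K}+\frac52\sqrt{\delta_0\delta_1}.
\]
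\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $\omega_\Delta\le L\omega_H$. Part (i) is immediate. In part (ii) we have $JT\ge K/2$, and
\[
\frac{(T-1)\delta_0}{4}\le\frac54\sqrt{\delta_0\delta_1},\qquad
\frac{6\delta_1}{T+5}\le\max\Big\{\frac{6\delta_1}{K},\ \frac65\sqrt{\delta_0\delta_1}\Big\}.\qedhere
\]
\end{proof}

Part (i) improves on \eqref{eq:old} for all values of the parameters and uses half as many evaluations. Part (ii) lowers the floor further when $F$ is closer to being conservative than $\Delta$ is. For minimization a single epoch suffices, and the horizon need not be known.

\begin{theorem}[Minimization without a mirror map]\label{thm:last}
Let $F=\nabla f$ for a convex function $f$, and let $F$ be $L$-smooth relative to $H$. The iterates of the first epoch of AMFD, which do not depend on $T$, satisfy for all $t\ge1$ and $z\in\cz$
\[
f(x_t)-f(z)\le\frac{4B(z)}{t+1},\qquad\text{where}\quad
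B(z)=\sup_{x\in\cz}\ang{\Delta(x)-\Delta(z_1),z-x}.
\]
If $H$ is $\delta_2$-conservative, then $B(z)\le L\big(\omega_H(z,z_1)+\delta_2\big)$.
\end{theorem}

Up to a linear term, $B(z)$ is the Fitzpatrick function \citep{Fit88} of $\Delta$ at $(z,\Delta(z_1))$. It is finite on every compact domain. The proofs for this section are in Appendix~\ref{app:alg}.

\section{Examples and Analysis}\label{sec:examples}

\subsection{Examples of mirror operators}

\begin{example}[Bilinear coupling]\label{eg:bilinear}
Let $f(x,y)=\alpha(x)-\beta(y)+x^\top Ay$, where $g(x,y)=\alpha(x)+\beta(y)$ is convex and $Lh-g$ is convex for some mirror map $h$. The min-max operator is $F(z)=\nabla g(z)+Nz$ with $N$ skew-symmetric. Take $H(z)=\nabla h(z)+Nz/L$. Then $\Delta=\nabla(Lh-g)$ and $\omega_H=\omega_{\nabla h}$, so Corollary~\ref{cor:main}(i) gives the rate $L\omega_{\nabla h}(z,z_1)/K$. In contrast, for every choice of $H$ the floor in \eqref{eq:old} is at least the largest loop integral of $z\mapsto Nz$, which is infinite if $\cz=\R^d$ and $A\ne0$.
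\end{example}

The next example and the lower bounds use a common domain. Take the complete $b$-ary tree of depth $n$, with $b,n\ge2$, and let $\cv$ be its set of non-root nodes. A \emph{path} is a sequence $\sigma=(v_1,\dots,v_n)$ descending from a child of the root to a leaf, and $\xi_\sigma\in\R^{\cv}$ is its indicator vector. Put
\[
\cz_{n,b}=\operatorname{conv}\{\xi_\sigma:\sigma\text{ a path}\},\qquad
\|g\|_*=\max_\sigma\sum_{v\in\sigma}|g_v|,\qquad
\ell=\lceil\log_2(n+1)\rceil\ge2.
\]
Thus $\cz_{n,b}$ is the simplex of distributions on the leaves, and $x_v$ is the mass below $v$. Let $M_k(x)_v$ be the largest $x_w$ over the descendants $w$ exactly $k$ levels below $v$, or $0$ if there are none. Define
\begin{equation}\label{eq:W}
W(x)=9\ell\sum_{k=1}^{2^{\ell+1}}\frac{x-M_k(x)}{k^2}.
\end{equation}

\begin{lemma}\label{lem:W}
The operator $W$ is Lipschitz, and $u^\top\nabla W(x)u\ge\|u\|_\infty^2$ for almost all $x\in\R^{\cv}$ and all $u\in\R^{\cv}$. Moreover, $\|W(x)\|_*\le18\ell^2$ on $\cz_{n,b}$.
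\end{lemma}

\begin{example}[A mirror operator with no comparable mirror map]\label{eg:tree}
Consider the convex functions on $\cz_{n,b}$ whose gradients are $1$-smooth relative to $W$. AMFD minimizes each of them to accuracy $720\ell^2/(K+1)$ with $K$ gradient evaluations. However, if all of them are $1$-smooth relative to one mirror map $h$, then $\sup_z\omega_{\nabla h}(z,z_1)\ge n/8$ for every $z_1$.
\end{example}

So Theorem~\ref{thm:last} cannot be obtained by replacing $H$ with a mirror map of comparable size and then applying the bound of \citep{BBT17,LFN18}.

\subsection{Analyzing the error floor}

Fix $L,\Omega,\delta_0,\delta_1>0$. A \emph{setup} consists of a compact convex set $\cz$ in any dimension, an operator $H$, and a point $z_1\in\cz$ with $\sup_z\omega_H(z,z_1)\le\Omega$. An operator $F$ is \emph{admissible} if it satisfies the assumptions of Theorem~\ref{thm:main}. An algorithm knows the setup and the constants, may be randomized, and has unlimited computation. It evaluates $F$ at $K$ adaptively chosen points of $\cz$ and returns $z_{\rm out}\in\cz$. The minimax error is
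\[
\ce_K=\sup_{\text{setups}}\ \inf_{\text{algorithms}}\ \sup_{F\text{ admissible}}\E\,\Gap(z_{\rm out}).
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $K\ge1$ and $\ell=\lceil\log_2(K+2)\rceil$. Then:
\begin{enumerate}
\item[(i)] $\ce_K\ge\min\{\delta_0,\delta_1\}$.
\item[(ii)] $\ce_K\ge L\Omega/(12(K+1))$.
\item[(iii)] If $\delta_0\le\delta_1\le L\Omega$, then $\ce_K\ge\sqrt{\delta_0\delta_1}/(340\,\ell^{3/2})$.
\end{enumerate}
Parts (i) and (ii) remain true if $H$ is required to be the gradient of a strongly convex function.
\end{theorem}

\begin{corollary}\label{cor:minimax}
If $\delta_1\le L\Omega$, then for absolute constants $c,C>0$,
\[
c\left(\frac{L\Omega}{K}+\frac{\min\{\delta_1,\sqrt{\delta_0\delta_1}\}}{\log^{3/2}(K+1)}\right)
\le\ce_K\le
C\left(\frac{L\Omega}{K}+\min\{\delta_1,\sqrt{\delta_0\delta_1}\}\right).
\]
If the class is instead described by $\Omega,\delta_1>0$ and $\delta_2\ge0$, as in \eqref{eq:old}, then the minimax error lies between $\max\{\delta_1,L\Omega/(12(K+1))\}$ and $\delta_1+L\Omega/K$. Its limit as $K\to\infty$ is exactly $\delta_1$, for every $\delta_2$.
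\end{corollary}

\begin{proof}
Combine Corollary~\ref{cor:main} with Theorem~\ref{thm:lower}. For the second statement, use parts (i) and (ii) of the theorem with $\delta_0=\delta_1$ and conservative $H$.
\end{proof}

In particular, a dimension-free bound in terms of $L\Omega,\delta_0,\delta_1$ can tend to zero if and only if $\delta_0\delta_1=0$. The hard instances hide a random path in the tree, and each evaluation reveals one more of its nodes. Their dimension is at least exponential in $K$, so they do not exclude better bounds that depend on the dimension. The proofs are in Appendix~\ref{app:examples}.

\section{Conclusion}

Under operator relative smoothness, the attainable accuracy is governed by the loop integrals of $F$ and of $LH-F$, and those of the mirror operator need not appear in the bound. Anchored mirror-free descent attains the exact optimal floor in the parameters of \citep{VB26}, and it converges at rate $O(1/K)$ when either of these two operators is conservative. A logarithmic gap remains when $\delta_0\ll\delta_1$. In that regime our results place $\lim_K\ce_K$ between $\delta_0$ and $\frac52\sqrt{\delta_0\delta_1}$ but do not determine it. We also leave open whether the contracted steps can be replaced by steps over $\cz$ itself.

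\appendix

\section{Proofs for Section \ref{sec:prelims}}\label{app:prelims}

\begin{proof}[\bf Proof of Lemma \ref{lem:basic}]
By monotonicity, $s\mapsto\ang{G(x+s(y-x)),y-x}$ is nondecreasing, which gives \eqref{eq:sandwich}. Inequality \eqref{eq:increment} follows from \eqref{eq:sandwich} and $I_G(z,x)+I_G(x,y)+I_G(y,z)\ge-\delta$. Finally, expanding the definitions gives
\[
\ang{G(y)-G(x),z-y}=\omega_G(z,x)-\omega_G(z,y)-\omega_G(y,x)+\big[I_G(x,y)+I_G(y,z)+I_G(z,x)\big].
\]
Here $\omega_G(y,x)\ge0$ and the bracket is at most $\delta$, which proves \eqref{eq:three}.
\end{proof}

\section{Proofs for Section \ref{sec:alg}}\label{app:alg}

For $1\le s\le t$ we write
\[
c_{s,t}=\prod_{r=s+1}^t(1-\lambda_r)=\frac{s(s+1)}{t(t+1)}.
\]

\begin{proof}[\bf Proof of Lemma \ref{lem:key}]
We must show that the affine function
\[
\Phi_t(z)=\ang{\Delta(x_t)-p,z-x_t}+\sum_{s=1}^tc_{s,t}\ang{F(x_s),z-w_s}
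\]
is nonnegative on $\cz$. The dual update reads $p-q_t=(1-\lambda_t)(p-q_{t-1}+F(x_{t-1}))$, and $q_1=p$. Hence $p-q_t=\sum_{s<t}c_{s,t}F(x_s)$. Since $c_{t,t}=1$ and $\Delta+F=LH$, the gradient of $\Phi_t$ is $LH(x_t)-q_t$.

For $z\in\cz$, test the proximal condition for $x_t$ at $y=(1-\lambda_t)x_{t-1}+\lambda_tz$ (at $y=z$ if $t=1$). This gives $\ang{LH(x_t)-q_t,w_t-z}\le0$. Thus $w_t$ minimizes $\Phi_t$ over $\cz$, and it suffices to prove $\Phi_t(w_t)\ge0$.

We use induction. Since $w_1=x_1$, we have $\Phi_1(w_1)=0$. For $t\ge2$, the identities $w_t-x_t=(1-\lambda_t)(w_t-x_{t-1})$ and $c_{s,t}=(1-\lambda_t)c_{s,t-1}$ for $s<t$ yield
\begin{align*}
\Phi_t(w_t)&=(1-\lambda_t)\Big[\ang{\Delta(x_t)-p,w_t-x_{t-1}}+\sum_{s<t}c_{s,t-1}\ang{F(x_s),w_t-w_s}\Big]\\
&=(1-\lambda_t)\Big[\Phi_{t-1}(w_t)+\ang{\Delta(x_t)-\Delta(x_{t-1}),w_t-x_{t-1}}\Big].
\end{align*}
The first term in the last bracket is nonnegative by induction, because $w_t\in\cz$. The second is nonnegative because $w_t-x_{t-1}=(x_t-x_{t-1})/\lambda_t$ and $\Delta$ is monotone.
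\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Fix $z\in\cz$. Let $V_1=\omega_\Delta(z,z_1)$, and let $V_{j+1}\ge0$ be the mean of $\omega_\Delta(z,x_t)$ over the iterates of epoch $j$.

Consider epoch $j$. Its anchor $p$ is the mean of $\Delta$ over the same points that define $V_j$. Averaging \eqref{eq:three} over those points gives
\[
\ang{\Delta(x_t)-p,z-x_t}\le V_j-\omega_\Delta(z,x_t)+\delta_1.
\]
Summing Lemma~\ref{lem:key} over $t=1,\dots,T$, we obtain
\begin{equation}\label{eq:summed}
\sum_{s=1}^TC_s\ang{F(x_s),w_s-z}\le T(V_j-V_{j+1}+\delta_1),
\qquad
C_s=\sum_{t=s}^Tc_{s,t}=\frac{(s+1)(T+1-s)}{T+1}.
\end{equation}

Next put $\psi_s=I_F(z,x_s)$. We have $w_s-z=(x_s-z)+\frac{s-1}{2}(x_s-x_{s-1})$, where terms with the factor $s-1$ are absent for $s=1$. By \eqref{eq:sandwich} and \eqref{eq:increment},
\begin{equation}\label{eq:convert}
\ang{F(x_s),w_s-z}\ge\frac{s+1}{2}\psi_s-\frac{s-1}{2}\psi_{s-1}-\frac{s-1}{2}\delta_0.
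\end{equation}
Substitute this into \eqref{eq:summed}. Since $C_{T+1}=0$, the coefficient of $\psi_s$ for each $s\le T$ is
\[
\frac{s+1}{2}C_s-\frac s2C_{s+1}=\frac{T+1+s(s+1)}{2(T+1)}=\frac{T(T+5)}{6}\,\pi_s.
\]
The total coefficient of $-\delta_0$ is
\[
\sum_{s=1}^T\frac{s-1}{2}C_s=\frac{T(T-1)(T+4)}{24}\le\frac{T(T+5)}{6}\cdot\frac{T-1}{4}.
\]
By \eqref{eq:sandwich}, $\psi_s\ge\ang{F(z),x_s-z}$. Dividing by $T(T+5)/6$ therefore gives
\[
\ang{F(z),\bar x_j-z}\le\sum_{s=1}^T\pi_s\psi_s\le\frac{6(V_j-V_{j+1}+\delta_1)}{T+5}+\frac{(T-1)\delta_0}{4}.
\]
Averaging over $j$ and using $V_{J+1}\ge0$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:last}]
Now $\delta_0=0$, $p=\Delta(z_1)$ and $\psi_s=f(x_s)-f(z)$. Write $B=B(z)$, which is nonnegative and may be assumed finite. Insert \eqref{eq:convert} into Lemma~\ref{lem:key}. The coefficient of $\psi_t$ is $(t+1)/2$, and for $s<t$ the coefficient of $\psi_s$ is $\frac{s+1}{2}c_{s,t}-\frac s2c_{s+1,t}=-\frac12c_{s,t}$. Hence
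\[
\frac{t+1}{2}\psi_t\le B+\sum_{s<t}\frac{s(s+1)}{2t(t+1)}\psi_s.
\]
If $\psi_s\le4B/(s+1)$ for all $s<t$, the sum is at most $B(t-1)/(t+1)\le B$. So $\psi_t\le4B/(t+1)$, and the first claim follows by induction.

If $H$ is $\delta_2$-conservative, then $\Delta=LH-\nabla f$ is $L\delta_2$-conservative. By \eqref{eq:three}, $B\le\omega_\Delta(z,z_1)+L\delta_2\le L(\omega_H(z,z_1)+\delta_2)$.
\end{proof}

\section{Proofs for Section \ref{sec:examples}}\label{app:examples}

In this appendix $\cz=\cz_{n,b}$. We use two elementary facts. First, $|\ang{g,x}|\le\|g\|_*$ for $x\in\cz$. Consequently,
\begin{equation}\label{eq:bounded}
\sup_{x\in\cz}\|G(x)\|_*\le m\quad\Longrightarrow\quad
\omega_G\le4m\ \text{ and $G$ is $6m$-conservative}.
\end{equation}
Second, $\cz$ lies in the full-dimensional polytope
\[
\cu=\{x\in[0,1]^{\cv}:\ x_v\ge x_w\text{ whenever $w$ is a child of $v$}\}.
\]
A Lipschitz operator $G$ on $\cu$ is monotone if $u^\top\nabla G(x)u\ge0$ for almost every $x\in\cu$ and all $u$. Indeed, by Fubini's theorem one can integrate this inequality along almost every segment, and continuity covers the remaining segments.

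\subsection{The tree operator}

\begin{proof}[\bf Proof of Lemma \ref{lem:W}]
Each $M_k$ is continuous and piecewise linear, so $W$ is Lipschitz. Let $x$ have distinct coordinates. The Jacobian $A_k=\nabla M_k(x)$ acts by $(A_ku)_v=u_{m_k(v)}$, where $m_k(v)$ is the maximizing descendant, and $(A_ku)_v=0$ if $v$ has no descendant $k$ levels below.

Write $w^{(k)}$ for the $k$-th ancestor of $w$, and set $u_{w^{(k)}}=0$ if there is no such node in $\cv$. The map $m_k$ is injective, because $v$ is the $k$-th ancestor of $m_k(v)$. Denoting its range by $\mathcal R_k$, we get
\begin{align}
u^\top(u-A_ku)&=\tfrac12\|u-A_ku\|_2^2+\tfrac12\big(\|u\|_2^2-\|A_ku\|_2^2\big)\notag\\
&\ge\tfrac12\sum_{w\in\mathcal R_k}(u_w-u_{w^{(k)}})^2+\tfrac12\sum_{w\notin\mathcal R_k}u_w^2
\ \ge\ \tfrac12\sum_{w\in\cv}\big(|u_w|-|u_{w^{(k)}}|\big)_+^2.\label{eq:energy}
\end{align}

Fix $v\in\cv$ and put $\alpha_i=|u_{v^{(i)}}|$, so that $\alpha_0=|u_v|$ and $\alpha_i=0$ for $i\ge n$. For $0\le r\le\ell$, let $\mu_r$ be the mean of $\alpha_i$ over the block $\mathcal B_r=\{2^r-1,\dots,2^{r+1}-2\}$. Then $\mu_0=|u_v|$ and $\mu_\ell=0$. For $r<\ell$, $i\in\mathcal B_r$ and $j\in\mathcal B_{r+1}$, we have $1\le j-i\le3\cdot2^r\le2^{\ell+1}$. By Jensen's inequality,
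\[
(\mu_r-\mu_{r+1})_+^2\le\frac{1}{2\cdot4^r}\sum_{i\in\mathcal B_r,\,j\in\mathcal B_{r+1}}(\alpha_i-\alpha_j)_+^2
\le\frac92\sum_{i\in\mathcal B_r,\,j\in\mathcal B_{r+1}}\frac{(\alpha_i-\alpha_j)_+^2}{(j-i)^2}.
\]
Each nonzero numerator is a separate term of \eqref{eq:energy}, with $w=v^{(i)}$ and $k=j-i$. The Cauchy--Schwarz inequality now gives
\[
u_v^2\le\ell\sum_{r<\ell}(\mu_r-\mu_{r+1})_+^2\le9\ell\sum_{k=1}^{2^{\ell+1}}\frac{u^\top(u-A_ku)}{k^2}=u^\top\nabla W(x)u.
\]

For the norm bound, take $x\in\cz$ and a path $(v_1,\dots,v_n)$. We have
\[
0\le x_{v_j}-M_k(x)_{v_j}\le x_{v_j}-x_{v_{j+k}},
\]
where $x_{v_{j+k}}$ is read as $0$ if $j+k>n$. The right side sums over $j$ to at most $k$. Hence $\|W(x)\|_*\le9\ell\sum_{k\le2^{\ell+1}}1/k\le9\ell(\ell+2)\le18\ell^2$.
\end{proof}

\begin{proof}[\bf Proof of the statements in Example \ref{eg:tree}]
By Lemma~\ref{lem:W} and \eqref{eq:bounded}, $\omega_W\le72\ell^2$ and $W$ is $108\ell^2$-conservative. Theorem~\ref{thm:last} applies with $B(z)\le180\ell^2$ and gives the first statement.

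By Lemma~\ref{lem:W}, the class contains $x\mapsto x_v^2/2$ for every $v$. So $\omega_{\nabla h}(y,x)\ge\frac12\|y-x\|_\infty^2$. Draw a uniformly random path $\sigma$, and consider the martingale $X_t=\E[\xi_\sigma\mid v_1,\dots,v_t]$. At step $t$ its coordinate $v_t$ moves from $1/b$ to $1$, so $\omega_{\nabla h}(X_t,X_{t-1})\ge1/8$. Therefore
\[
\E\,\omega_{\nabla h}(X_n,z_1)=\omega_{\nabla h}(X_0,z_1)+\sum_{t=1}^n\E\,\omega_{\nabla h}(X_t,X_{t-1})\ge\frac n8.\qedhere
\]
\end{proof}

\subsection{The hard operators}

Set $n=K+1$. We use one of two profiles $\varphi:[0,1]\to[0,1]$:
\[
\varphi(y)=y\quad\text{(linear)},\qquad
\varphi(y)=1-(1-y/\rho)_+^2\quad\text{(saturating, with $0<\rho\le1$)}.
\]
Both are concave and nondecreasing, have a Lipschitz derivative, and satisfy $\varphi(0)=0$ and $\varphi(1)=1$. Put $a=\varphi'(0)$ and $\Lambda=\int_0^1\varphi'(y)^2dy$, and note that $y\le\varphi(y)\le ay$. The linear profile has $a=\Lambda=1$. The saturating profile has
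\[
a=\frac2\rho,\qquad\Lambda=\frac{4}{3\rho},\qquad|\varphi''|\le\frac{2}{\rho^2},\qquad y\varphi'(y)\le\frac12.
\]

Let $\eta\in(0,1)$ be a small parameter, always chosen last, and let $b=\lceil na/\eta^3\rceil$. Define
\[
\chi=(\varphi-\eta^2)_+,\qquad R(x)_v=a^2\Big(\eta x_v+\frac{\min\{x_v,\eta^2\}}{\eta}\Big).
\]
The operator $R$ is the gradient of a strongly convex function, and $\|R(x)\|_*\le2a^2n\eta$ on $\cu$.

For a path $\sigma=(v_1,\dots,v_n)$ and $x\in\cu$, write $y_0=1$ and $y_j=x_{v_j}$, so that $y_0\ge y_1\ge\dots\ge y_n$. With $e_v$ denoting the coordinate vectors, let
\[
F^\sigma(x)=R(x)+\sum_{j=1}^nS_j\,e_{v_j},\qquad
S_j=\begin{cases}
\varphi'(y_j)\big(\chi(y_{j+1})-\chi(y_{j-1})\big),&j<n,\\[3pt]
-\varphi'(y_n)\chi(y_{n-1})+\int_0^{y_n}\chi(s)\varphi''(s)\,ds,&j=n.
\end{cases}
\]
This operator is Lipschitz on $\cu$. The next three lemmas bound its Jacobian, its loop integrals, and the accuracy that an algorithm can reach on it.

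\begin{lemma}\label{lem:jac}
For almost every $x\in\cu$ and all $u$,
\[
0\le u^\top\nabla F^\sigma(x)u\le2\,u^\top\nabla R(x)u+
\min\Big\{\sum_{v\in\cv}|\varphi''(x_v)|u_v^2,\ \ 2\|\varphi''\|_\infty\|u\|_\infty^2\Big\}.
\]
\end{lemma}

\begin{proof}
Write $u_j=u_{v_j}$. Put $d_j=\chi(y_{j-1})-\chi(y_{j+1})$, with the convention $y_{n+1}=y_n$. Then $0\le d_j\le1$ and $\sum_jd_j\le2$. Differentiation gives
\[
u^\top\nabla(F^\sigma-R)(x)u=\sum_{j=1}^n|\varphi''(y_j)|\,d_ju_j^2
+\sum_{j=1}^{n-1}\big[\varphi'(y_j)\chi'(y_{j+1})-\varphi'(y_{j+1})\chi'(y_j)\big]u_ju_{j+1}.
\]
The first sum is nonnegative and is at most the minimum in the statement.

Since $\chi'=\varphi'\mathbf 1\{\varphi>\eta^2\}$, the bracket in the second sum vanishes unless $\varphi(y_j)>\eta^2\ge\varphi(y_{j+1})$. This holds for at most one $j$, and then $y_{j+1}<\eta^2$ outside a null set. So the second sum is either zero or has absolute value at most
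\[
a^2|u_ju_{j+1}|\le a^2\big(\eta u_j^2+u_{j+1}^2/\eta\big)\le u^\top\nabla R(x)u.
\]
Both inequalities follow.
\end{proof}

\begin{lemma}\label{lem:loop}
On $\cz$, the operator $F^\sigma$ is $(\kappa+6an\eta^2)$-conservative, where $\kappa=1$ for the linear profile and $\kappa=6\ln(2e/\rho)$ for the saturating profile.
\end{lemma}

\begin{proof}
Both $R$ and the integral term of $S_ne_{v_n}$ are gradients, so they have zero loop integrals. In the remaining terms, replace $\chi$ by $\varphi$ to obtain
\[
P(x)=\sum_{j<n}\varphi'(y_j)\big(\varphi(y_{j+1})-\varphi(y_{j-1})\big)e_{v_j}-\varphi'(y_n)\varphi(y_{n-1})e_{v_n}.
\]
Since $0\le\varphi-\chi\le\eta^2$, the replacement changes the operator by at most $an\eta^2$ in $\|\cdot\|_*$. By \eqref{eq:bounded}, it remains to show that $P$ is $\kappa$-conservative. Let $x,x'\in\cz$ have path coordinates $y_j,y'_j$.

For the linear profile, $P=\sum_{i=0}^{n-1}(y_{i+1}\nabla y_i-y_i\nabla y_{i+1})$, and hence
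\[
I_P(x,x')=\sum_{i=0}^{n-1}\big(y_{i+1}y'_i-y_iy'_{i+1}\big).
\]
So the integral around a triangle is affine in each corner, and it suffices to consider vertices of $\cz$. If $x$ and $x'$ are vertices whose paths share exactly $j$ and $k$ nodes with $\sigma$, then
\[
I_P(x,x')=\min\{j,k+1\}-\min\{j+1,k\}=\sign(j-k).
\]
Finally, $|\sign(j-k)+\sign(k-m)+\sign(m-j)|\le1$ for all $j,k,m$.

For the saturating profile, let $y_j(s)=(1-s)y_j+sy'_j$ and $\bar s=\min\{s,1-s\}$. Then $|y'_j-y_j|\le\min\{1,y_j(s)/\bar s\}$, and so
\[
\varphi'(y_j(s))\,|y'_j-y_j|\le\min\Big\{\frac2\rho,\frac1{2\bar s}\Big\}.
\]
At every point of $\cz$, the factors multiplying $\varphi'$ in $P$ have absolute values summing to $\varphi(y_0)+\varphi(y_1)-\varphi(y_n)\le2$. Therefore
\[
|I_P(x,x')|\le4\int_0^{1/2}\min\Big\{\frac2\rho,\frac1{2s}\Big\}ds=2\ln(2e/\rho).
\]
Adding over the three sides of a triangle proves the claim.
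\end{proof}

\begin{lemma}\label{lem:hide}
Fix $K$, the profile and $\epsilon\in(0,1)$. If $\eta$ is small enough, then for every algorithm making $K$ evaluations there is a path $\sigma$ such that $\E\,\Gap(z_{\rm out})\ge(1-\epsilon)\Lambda$ on $F^\sigma$.
\end{lemma}

\begin{proof}
For $k<n$, let $F^{[k]}$ be obtained from $F^\sigma$ by deleting the terms with $j>k$ and replacing $\chi(y_{k+1})$ by $0$. It depends on $\sigma$ only through $v_1,\dots,v_k$. If $x_{v_k}\le\eta^2/a$, then $\chi$ vanishes on $[0,y_k]$, and hence $F^\sigma(x)=F^{[k]}(x)$.

Draw $\sigma$ uniformly, independently of the algorithm's randomness. Consider the modified run in which the $k$-th query is answered using $F^{[k]}$. Call its queries $x^1,\dots,x^K$ and its output $x^n$. Each $x^k$ is determined by the algorithm's randomness and $v_1,\dots,v_{k-1}$. Given these, $v_k$ is uniform among $b$ siblings whose masses under $x^k$ sum to at most $1$. By Markov's inequality and a union bound, with probability at least $1-na/(b\eta^2)\ge1-\eta$,
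\[
x^k_{v_k}\le\eta^2/a\qquad\text{for all }k\le n.
\]
On this event the modified run agrees with the true run, by induction on $k$. In particular $(z_{\rm out})_{v_n}\le\eta^2$.

At $z=\xi_\sigma$ all $y_j$ equal $1$, so $S_j=0$ for $j<n$. Integration by parts gives
\[
-S_n=\int_0^1\chi'\varphi'=\Lambda-\int_{\{\varphi\le\eta^2\}}(\varphi')^2\ge\Lambda-a\eta^2.
\]
Thus, on the event above,
\[
\Gap(z_{\rm out})\ge\ang{F^\sigma(\xi_\sigma),z_{\rm out}-\xi_\sigma}\ge(\Lambda-a\eta^2)(1-\eta^2)-4a^2n\eta.
\]
The right side tends to $\Lambda$ as $\eta\to0$, and the gap is always nonnegative. For small $\eta$, the expected gap averaged over $\sigma$ is therefore at least $(1-\epsilon)\Lambda$. Some $\sigma$ attains at least the average.
\end{proof}

\subsection{Choosing the mirror operator}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
In each part we use the operators $F=\gamma F^\sigma$ for a scale $\gamma>0$, an arbitrary point $z_1$, and an operator $H$ that does not depend on $\sigma$. These $F$ are monotone by Lemma~\ref{lem:jac}. If for all small $\eta$ the setup is valid and every $\gamma F^\sigma$ is admissible, then Lemma~\ref{lem:hide} gives $\ce_K\ge\gamma\Lambda$.

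\medskip\noindent\emph{Part (i).}
Take the linear profile, any $\gamma<\min\{\delta_0,\delta_1\}$, and $LH=2\gamma R$. Then $H$ is the gradient of a strongly convex function, and $\Delta$ is monotone by Lemma~\ref{lem:jac}. The loop integrals of $F$ and $\Delta$ agree up to sign. By Lemma~\ref{lem:loop} they are at most $\gamma(1+6n\eta^2)$ in absolute value, and by \eqref{eq:bounded} we have $L\omega_H\le16\gamma n\eta$. All requirements hold for small $\eta$, so $\ce_K\ge\gamma$. Now let $\gamma$ increase to $\min\{\delta_0,\delta_1\}$.

\medskip\noindent\emph{Part (ii).}
Take the saturating profile and $\gamma=L\Omega/(8an)=L\Omega\rho/(16n)$. Let
\[
LH=\gamma(Q+2R),\qquad Q(x)_v=a-\varphi'(x_v).
\]
Again $H$ is the gradient of a strongly convex function. Since $u^\top\nabla Q(x)u=\sum_v|\varphi''(x_v)|u_v^2$, Lemma~\ref{lem:jac} shows that $\Delta$ is monotone. For small $\eta$ we have $\|LH\|_*\le2\gamma an$, so $\omega_H\le\Omega$ by \eqref{eq:bounded}. Also for small $\eta$, both $F$ and $\Delta$ are $7\gamma\ln(2e/\rho)$-conservative by Lemma~\ref{lem:loop}. This constant tends to $0$ with $\rho$, so we fix $\rho$ small enough that it is at most $\min\{\delta_0,\delta_1\}$. Then $\ce_K\ge\gamma\Lambda=L\Omega/(12n)$.

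\medskip\noindent\emph{Part (iii).}
If $\delta_1\le\ell\delta_0$, part (i) gives $\ce_K\ge\delta_0\ge\sqrt{\delta_0\delta_1/\ell}$. If $\delta_1\ge K^2\delta_0$, part (ii) gives $\ce_K\ge\delta_1/(24K)\ge\sqrt{\delta_0\delta_1}/24$. In the remaining case, take the saturating profile with
\[
\rho=\sqrt{\frac{\ell\delta_0}{\delta_1}}\in\Big(\frac1K,1\Big),\qquad
\gamma=\frac{\delta_0}{450\,\ell},\qquad
LH=\gamma\Big(\frac{4}{\rho^2}W+2R\Big).
\]
These choices give $450\gamma\ell^2/\rho^2=\delta_1$. The operator $\Delta$ is monotone by Lemmas~\ref{lem:W} and~\ref{lem:jac}.

For small $\eta$, Lemma~\ref{lem:W} gives $\|LH\|_*\le73\gamma\ell^2/\rho^2$. By \eqref{eq:bounded},
\[
L\omega_H\le292\gamma\ell^2/\rho^2\le\delta_1\le L\Omega,
\]
and $LH$ is $438\gamma\ell^2/\rho^2$-conservative. By Lemma~\ref{lem:loop}, $F$ is $7\gamma\ln(2e/\rho)$-conservative for small $\eta$. We bound this constant in two ways, using $\ell\ge2$ and $K\le2^\ell$:
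\[
7\gamma\ln(2e/\rho)\le7\gamma\ln(2eK)\le14\gamma\ell\le\delta_0,
\qquad
7\gamma\ln(2e/\rho)\le\frac{14\gamma}{\rho}\le\frac{4\gamma\ell^2}{\rho^2}.
\]
The first bound shows that $F$ is $\delta_0$-conservative. The second shows that the loop integrals of $\Delta$ are at most $442\gamma\ell^2/\rho^2\le\delta_1$ in absolute value. Hence every $\gamma F^\sigma$ is admissible, and
\[
\ce_K\ge\gamma\Lambda=\frac{4\gamma}{3\rho}=\frac{4\sqrt{\delta_0\delta_1}}{1350\,\ell^{3/2}}\ge\frac{\sqrt{\delta_0\delta_1}}{340\,\ell^{3/2}}.\qedhere
\]
\end{proof}

\end{document}
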